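# Approximating Mixed-Integer Exponential Conic Programs without Variable Bounds: Polynomial-Size Certificates and Integer Linear Reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order conic and polyhedral approximations of the exponential cone make mixed-integer exponential conic programs (MIECPs) accessible to established solvers. Their guarantees require the first two arguments of each cone to lie in a range $[1/M,M]$, and their size grows with $M$. However, all solutions of an MIECP can be as large as a tower of exponentials.

This paper removes $M$. We consider MIECPs with rational data and unbounded integer and continuous variables. Each exponential inequality may be violated by a factor $e^\epsilon$, while linear constraints and integrality remain exact. We prove that every feasible instance has a certificate of such approximate feasibility that can be checked in time polynomial in the input length and $\log(1/\epsilon)$. Hence approximate feasibility is NP-complete as a promise problem and reduces in polynomial time to one integer linear program. It is solvable in polynomial time when the total number of variables is fixed. Without integer variables, both answers have short certificates. Membership in NP extends to semidefinite constraints, with the error measured relative to the diagonal. The main tool is a deformation that widens the gaps between the orders of magnitude occurring in a solution.

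## 1 Introduction

The exponential cone models entropy, likelihoods, logistic losses and geometric programs. When such models have integer variables, a natural plan is to convert them into mixed-integer linear programs (MILPs) or second-order conic (SOC) programs. Ye and Xie [18] carry out this plan with two parameters, an accuracy $\epsilon$ and a range $M$. They note that models may have $M=\infty$, while their analysis needs $M$ to be finite. We show that a polynomial-size conversion of the feasibility problem into an MILP exists for $M=\infty$.

### 1.1 Setting

We use the parametric exponential cone of [18] with $M=\infty$:
$$K(\alpha)=\{y\in\mathbb R^3: y_1,y_2>0,\ \log(y_1/y_2)\ge y_3/y_2-\alpha\}\ \cup\ \{y: y_1\ge0,\ y_2=0,\ y_3\le0\}.$$
Given affine functions $\ell_{ij}$ with rational coefficients and a rational vector $c$, let
$$F(\alpha)=\{x\in\mathbb Z^t\times\mathbb R^{n-t}:(\ell_{i1}(x),\ell_{i2}(x),\ell_{i3}(x))\in K(\alpha),\ \forall i\in[m]\},\qquad v(\alpha)=\inf_{x\in F(\alpha)}c^\top x .$$
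The MIECP is the case $\alpha=0$. After scaling each triple, we may assume that the $\ell_{ij}$ have integer coefficients.

For rational $\epsilon\in(0,1]$, the **approximate feasibility problem** is to distinguish $F(0)\neq\emptyset$ from $F(\epsilon)=\emptyset$. If neither holds, either answer is allowed. The *size* of an instance is the binary length of its data and of $\epsilon$. Since
$$y\in K(\alpha)\iff (y_1,y_2,y_3-\alpha y_2)\in K(0),\tag{1}$$
the two-sided version with $K(-\epsilon)$ and $K(\epsilon)$ is the same problem.

Three examples will be useful.

- (Linear constraints) The inequality $\ell\ge0$ is $(\ell,0,0)\in K(\alpha)$ for every $\alpha$. Thus linear constraints are never relaxed.
- (Rotated SOC constraints) There is a $w$ with $(y_1,u,w),(y_2,u,-w)\in K(\alpha)$ if and only if $y_1,y_2\ge0$ and $0\le u\le e^\alpha\sqrt{y_1y_2}$.
- (Towers) The system $x_1\ge1$, $(x_{j+1},1,x_j+1)\in K(0)$ for $j\in[n-1]$, is feasible. Every point of $F(\epsilon)$ satisfies $x_{j+1}\ge e^{x_j}$.

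In the last example, even $\log\log M$ is a tower of exponentials for any valid $M$. Moreover, no semialgebraic set lies between $K(0)$ and $K(\epsilon)$, because semialgebraic functions grow at most polynomially. So we can neither write down a solution nor use a uniformly accurate polyhedral or SOC substitute for the cone.

### 1.2 Relevant Literature

Approximations of the exponential function and the logarithm on a bounded range were given by Ben-Tal and Nemirovski [2], by Fawzi, Saunderson and Parrilo [9], and by Ye and Xie [18]. Coey, Lubin and Vielma [7] develop outer approximation algorithms for mixed-integer conic programs. Gao, Avigad and Clarke [11] study approximate decision problems with transcendental functions over bounded domains.

Unbounded problems are usually handled by proving that a small solution exists. This is how integer linear programming [3] and mixed-integer quadratic programming [8] were placed in NP. A solution bound also underlies the recent algorithm for convex polynomial minimization over polyhedra [17]. Such bounds fail already for semidefinite programs, where Pataki and Touzov [15] study large solutions and their succinct representation. In fixed dimension, Lenstra's theorem [14] was extended to convex semialgebraic sets by Khachiyan and Porkolab [13], which does not cover the exponential cone.

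The closest result that we know is due to Chistikov, Mansutti and Starchak [5]. They prove that integer linear systems with terms $2^x$ are in NP, although solutions can be towers; see [12] for optimization. Their result is exact and needs no convexity. It does not allow continuous variables or the perspective $y_2e^{y_3/y_2}$, which multiplies and divides variables. Their theorem and ours are therefore incomparable.

We borrow the generalized logarithm from the level-index arithmetic of Clenshaw and Olver [6]. Rounded representations of extreme numbers were used as certificates for games by Frederiksen and Miltersen [10]. Section 6 uses facial reduction [4] and Schewe's encoding of games by linear programs with huge coefficients [16]. To our knowledge, the deformation in Section 3.2 is new.

### 1.3 Summary of Contributions

For rational data, and without bounds on the variables, we obtain the following results.

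(i) Approximate feasibility of MIECPs has polynomial-size certificates.

(ii) One can construct in polynomial time an integer linear program whose projection onto the explicitly bounded integer variables lies between those of $F(0)$ and $F(\epsilon)$. Given a bound on $|v(0)|$, one can also approximate the optimal value in this way.

(iii) For a fixed total number of variables and any number of cones, approximate feasibility is solvable in polynomial time.

(iv) Results (i) and (ii) extend to semidefinite constraints $X\succeq0$, relaxed to $X+\epsilon\operatorname{Diag}(X)\succeq0$.

(v) For continuous exponential conic programs, the negative answer also has polynomial-size certificates.

Table 1 lists the resulting classification. The polynomials involved have high degree, and we make no claim about practical speed.

**Table 1.** Complexity of approximate feasibility with $M=\infty$. All classes are promise classes.

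| Instances | Complexity | Reference |
|---|---|---|
| MIECPs | NP-complete | Theorem 1 |
| MIECPs with $n$ fixed | P | Theorem 2 |
| MIECPs with semidefinite constraints | NP-complete | Theorem 3 |
| Exponential conic programs ($t=0$) | NP $\cap$ coNP | Theorem 4 |

**Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and "polynomial" refers to the size of the instance. The matrix $\operatorname{Diag}(X)$ is the diagonal part of $X$.

**Organization.** Section 2 introduces coordinates for very large and very small solutions. Section 3 shows how to create slack in these coordinates and how to use it for integrality. Section 4 proves the main results. Sections 5 and 6 treat semidefinite constraints and continuous programs, and Section 7 concludes.

## 2 Coordinates Based on the Generalized Logarithm

In this section, we describe a point by the gaps between the magnitudes of suitable linear forms. We then show that the constraints are Lipschitz in the generalized logarithms of these gaps.

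### 2.1 The Generalized Logarithm

Following [6], define
$$\sigma(y)=y\ \text{ on }[0,1],\qquad \sigma(y)=1+\sigma(\log y)\ \text{ for }y\ge1,$$
and put $\sigma(-y)=-\sigma(y)$. This is an increasing $C^1$ bijection of $\mathbb R$. Let $E=\sigma^{-1}$ and $f=1/\sigma'$. Then $f$ is even, $f=1$ on $[-1,1]$, and $f(y)=yf(\log y)$ for $y\ge1$.

**Lemma 1.** *The function $f$ is nondecreasing on $[0,\infty)$. For $\lambda\ge1$,*
$$|u|\le\lambda\max\{1,|y|\}\ \Longrightarrow\ f(u)\le\lambda^2f(y).\tag{2}$$
*Moreover, $\max\{1,|y|\}\le f(y)\le\max\{1,y^2\}\le e^{|y|}$ and $0<\frac{d}{dy}\sigma(e^y)\le1/f(y)$.*

*Proof.* Away from the break points, let $h(y)=yf'(y)/f(y)$. Then $h=0$ on $(0,1)$, $h=1$ on $(1,e)$, and $h(y)=1+h(\log y)/\log y$ for $y>e$. Hence $0\le h\le2$ on $(0,e^e)$, and by induction $0\le h\le1+2/e$ beyond $e^e$. Integration gives monotonicity and (2). The bounds on $f$ follow from (2) and the recursion. Finally, the derivative of $\sigma(e^y)$ is $1/f(y)$ for $y\ge0$ and $e^{-|y|}$ for $y<0$. $\square$

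### 2.2 Frames

We write $x_0$ for the constant $1$ and regard affine functions as linear forms in $(x_0,\dots,x_n)$. Let $\Phi$ consist of all $\ell_{ij}$ and of $x_1,\dots,x_n$. Let $\mathcal I$ be the span of $x_0,\dots,x_t$.

Suppose that $B_1\subseteq\Phi$ consists of $n-t$ forms that are linearly independent modulo $\mathcal I$. Let $D$ be the absolute determinant of their coefficients on the continuous variables, with $D=1$ if $t=n$. By Cramer's rule, each $\ell\in\Phi$ can be written uniquely as
$$\ell=\sum_{\beta\in B_1}\lambda_{\ell\beta}\beta+w_\ell/D,\tag{3}$$
where $w_\ell\in\mathcal I$ has integer coefficients.

**Definition 1 (Frame).** A *frame* consists of:

- a set $B_1$ as above and a basis $B_2\subseteq\{x_0\}\cup\{w_\ell:\ell\in\Phi\}$ of $\mathcal I$;
- a list $\beta_1,\dots,\beta_N$ of distinct members of $B_1\cup B_2$, each multiplied by $\pm1$;
- indices $a\le b$ in $[N]$ such that $\beta_a=x_0$ and $\beta_q\notin\mathcal I$ for $q<a$.

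The unlisted members of $B_1\cup B_2$ are *dropped*. We write $\Delta$ for the absolute determinant of $B_2$.

Fix a frame. A vector $S\in\mathbb R^N$ is *ordered* if $0<S_1\le\dots\le S_N$ and $S_a=1$. Let $x(S)$ be the point at which $\beta_q=S_q$ for all $q$ and the dropped forms vanish. The *gaps* and *levels* of $S$ are
$$G_q=\log(S_q/S_{q-1}),\qquad s_q=\sigma(G_q),\qquad q=2,\dots,N.$$
Ordered vectors correspond bijectively to level vectors $s\in\mathbb R_+^{N-1}$.

For $\ell\in\Phi$, write $\ell(x(S))=\sum_qc_{\ell q}S_q$. Call $\ell$ *null* if all $c_{\ell q}$ vanish. Otherwise let $p(\ell)$ be the largest $q$ with $c_{\ell q}\ne0$, and define the *mantissa*
$$\mu_\ell=\frac{\ell(x(S))}{S_{p(\ell)}}=\sum_{j\le p(\ell)}c_{\ell j}\exp\Big(-\sum_{j<q\le p(\ell)}G_q\Big).\tag{4}$$
The next lemma finds a frame in which these sums have little cancellation.

**Lemma 2.** *One can compute a polynomially bounded integer $L\ge n+1$ with $e^{-L}\le\epsilon$ such that the following hold for $L$ and for every larger integer.*

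*(i) In every frame, $\Delta\le e^L$ and $\sum_q|c_{\ell q}|\le e^L$ for all $\ell\in\Phi$.*

*(ii) Every $x^*\in\mathbb Z^t\times\mathbb R^{n-t}$ equals $x(S^*)$ for some frame and some ordered $S^*$ with these properties: all mantissas satisfy $|\mu_\ell|\ge5e^{-L}$; $\log S_b^*\le L^7$; and either $b=N$ or $G_{b+1}\ge L^6+4$.*

*Proof.* By Cramer's rule, all coefficients and determinants associated with frames have uniformly polynomial length. This gives (i).

For (ii), scan $\Phi$ in nondecreasing order of $|\ell(x^*)|$. Put a form in $B_1$ if it is not in the span of $\mathcal I$ and the forms already chosen. In (3), we then have $\lambda_{\ell\beta}\neq0$ only if $|\beta(x^*)|\le|\ell(x^*)|$. Hence
$$|w_\ell(x^*)|\le\Gamma|\ell(x^*)|,\qquad \Gamma:=D\Big(1+\max_{\ell}\sum_\beta|\lambda_{\ell\beta}|\Big).$$

The forms $x_0$ and $w_\ell$ span $\mathcal I$ and take integer values at $x^*$. Scan them in nondecreasing order of absolute value, with $x_0$ first among the nonzero values. Put a form in $B_2$ if it is independent of those already chosen. Then $x_0\in B_2$, since all earlier forms vanish at $x^*$.

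Every basis form $\beta$ that occurs in the expansion of $\ell$ now satisfies $|\beta(x^*)|\le\Gamma|\ell(x^*)|$. Drop the basis forms that vanish at $x^*$. Make the others positive and sort them, with $x_0$ first among those of value $1$. Forms preceding $x_0$ have values in $(0,1)$, so they do not come from $B_2$. For nonnull $\ell$ we get $|\mu_\ell|\ge1/\Gamma$, which is at least $5e^{-L}$ for a suitable polynomial $L$.

Finally, let $b\ge a$ be the first index with $b=N$ or $G_{b+1}\ge L^6+4$. Then $\log S^*_b\le(L-1)(L^6+4)\le L^7$. $\square$

From now on, $L$ also exceeds a sufficiently large absolute constant. We use inequalities such as $L^{20}\le e^{L/3}$ without comment.

### 2.3 Margins and Safe Points

Call an ordered $S$ *regular* if every mantissa satisfies $|\mu_\ell|\ge e^{-L}$. For nonnull forms $\ell,\ell'$ with $p=p(\ell)$ and $p'=p(\ell')$, put
$$\Lambda(\ell,\ell')=\log\left|\frac{\ell}{\ell'}\right|=\log\left|\frac{\mu_\ell}{\mu_{\ell'}}\right|+\operatorname{sign}(p-p')\sum_{\min\{p,p'\}<q\le\max\{p,p'\}}G_q.\tag{5}$$
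We say that the gaps in this sum lie *between* $\ell$ and $\ell'$. At a regular point, the first term has absolute value at most $2L$. Each gap between the forms is therefore at most $|\Lambda|+2L$, and (2) gives
$$f(G_q)\le16L^2f(\Lambda+\alpha)\qquad\text{for }|\alpha|\le1.\tag{6}$$

Call constraint $i$ *flat* if $\ell_{i2}$ is null, and *curved* otherwise. The *sign conditions* are $\ell_{i1}\ge0\ge\ell_{i3}$ for flat constraints and $\ell_{i1},\ell_{i2}>0$ for curved ones. Under these conditions, the *margin* of a curved constraint is
$$\Psi_i=\sigma(U_i+\epsilon)-\sigma(k_i),\qquad U_i=\log(\ell_{i1}/\ell_{i2}),\quad k_i=\ell_{i3}/\ell_{i2}.$$
The point $x(S)$ satisfies all cone constraints of $F(\epsilon)$ if the sign conditions hold and all margins are nonnegative.

**Definition 2 (Safe point).** For ordered $S$, put $R=S_b$ and $\eta=e^{-L^5}/R$. For $\theta\ge1$, call $S$ *$\theta$-safe* if

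(a) $b=N$ or $G_{b+1}\ge L^6+\theta$;

(b) the sign conditions hold and every mantissa satisfies $|\mu_\ell|\ge\theta e^{-L}$;

(c) $\Psi_i\ge\theta\eta$ for every curved constraint $i$.

**Lemma 3.** *At every ordered point,*
$$|\partial\mu_\ell/\partial s_q|\le e^Le^{-G_q}f(G_q)\le e^L.\tag{7}$$
*At every regular point satisfying the sign conditions, $|\partial\Psi_i/\partial s_q|\le e^{3L}$.*

*Consequently, suppose that $S$ is $2$-safe and $S'$ is ordered with $\|s'-s\|_\infty\le e^{-5L}\eta$. In passing from $S$ to $S'$, each mantissa changes by at most $e^{-3L}$ and each margin by at most $e^{-L}\eta$.*

*Proof.* We have $dG_q/ds_q=f(G_q)$, and every term of (4) that depends on $G_q$ contains the factor $e^{-G_q}$. This proves (7).

At a regular point, (5), (6) and (7) give
$$|\partial\sigma(\Lambda+\alpha)/\partial s_q|\le2e^{2L}+16L^2 .$$
By Lemma 1, the same bound holds for $\sigma(e^\Lambda)$. Now $U_i=\Lambda(\ell_{i1},\ell_{i2})$, and $k_i$ is either identically zero or $\pm\exp\Lambda(\ell_{i3},\ell_{i2})$. The bound for $\Psi_i$ follows.

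For the last claim, integrate along the segment from $s$ to $s'$. By (7), all points on this segment are regular and have the same signs. $\square$

## 3 Using and Creating Margins

In this section, we first show that a safe point can be rounded to a point of $F(\epsilon)$. We then deform an arbitrary point of $F(0)$ into a safe point.

### 3.1 Rounding the Large Integer Variables

Call $z\in\mathbb Z^t$ *compatible* with $S$ if the dropped forms of $B_2$ vanish at $(1,z)$, and $\beta_q(1,z)=S_q$ whenever $q\le b$ and $\beta_q\in\mathcal I$. This condition involves only the entries $S_a,\dots,S_b$.

**Proposition 1.** *Let $\bar S$ be a convex combination of $2$-safe points of one frame. If some $z\in\mathbb Z^t$ is compatible with $\bar S$, then $F(\epsilon)\ne\emptyset$.*

*Proof.* Put $d_q=0$ for $q\le b$. For $q>b$, choose $d_q\in[q\Delta,(q+1)\Delta)$ so that
$$\bar S_q+d_q\in\beta_q(1,z)+\Delta\mathbb Z\qquad\text{whenever }\beta_q\in\mathcal I .$$
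The values of the forms in $B_2$ at $x(\bar S+d)$ and at $(1,z)$ differ by integer multiples of $\Delta$. By Cramer's rule, $x(\bar S+d)\in\mathbb Z^t\times\mathbb R^{n-t}$.

Let $S$ be one of the $2$-safe points. The vector $S+d$ is ordered because $d$ is nondecreasing. By condition (a),
$$0\le d_q/S_q\le(L+1)e^{L-L^6}/R\le e^{-5L}\eta.\tag{8}$$
So adding $d$ changes each gap, and hence each level, by at most $e^{-5L}\eta$. By Lemma 3, $x(S+d)$ satisfies the cone constraints of $F(\epsilon)$. These constraints are convex, so $x(\bar S+d)$ satisfies them too. $\square$

### 3.2 Stretching the Gaps

The tolerance $\epsilon$ alone gives a tight constraint a margin of about $\epsilon/f(k_i)$. This is too small when $|k_i|$ is a tower. In that case, however, the three arguments are far apart: either $\ell_{i2}\ll\ell_{i3}\ll\ell_{i1}$ or $\ell_{i1}\ll\ell_{i2}\ll|\ell_{i3}|$. In both orders, widening the upper gap helps the constraint. We therefore widen all large gaps at once, and the upper ones much faster. The entries $S_a,\dots,S_b$ stay fixed to protect integrality.

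Let $x^*\in F(0)$, and take the frame and $S^*$ from Lemma 2. Call $q$ *active* if $G_q^*\ge L^3$ and either $q\le a$ or $q>b$. With $A=e^L$, define $S(\tau)$ for $\tau\in[0,1]$ by
$$s_q(\tau)=\begin{cases}s_q^*+A^q\tau,&q\text{ active},\\ s_q^*,&\text{otherwise.}\end{cases}$$
The numbers $R$ and $\eta$ do not depend on $\tau$, and $(x_1^*,\dots,x_t^*)$ is compatible with every $S(\tau)$. Put $T=\log R+2L^4$. A dot denotes the derivative in $\tau$.

**Lemma 4.** *For $\tau\in[0,1]$, every mantissa keeps its sign and satisfies $|\mu_\ell|\ge4e^{-L}$. For nonnull $\ell,\ell'$, the function $\Lambda=\Lambda(\ell,\ell')$ satisfies*
$$\frac{d}{d\tau}\sigma(\Lambda)\le A^{p(\ell)+1/3}.\tag{9}$$
*If $\Lambda\ge T$ at $\tau=0$, then throughout $[0,1]$ it also satisfies*
$$\frac{d}{d\tau}\sigma(\Lambda)\ge A^{p(\ell')+2/3}.\tag{10}$$

*Proof.* Active gaps stay at least $L^3$, and $A^N\le e^{L^2}$. By (7) and Lemma 1,
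$$|\dot\mu_\ell|\le L\,e^{L^2}e^L\,L^6e^{-L^3}\le e^{-L}.$$
This proves the first claim. It also shows that the first term of (5) has derivative at most $2$ in absolute value.

Write $p=p(\ell)$ and $p'=p(\ell')$. If $p\le p'$, then $\dot\Lambda\le2$ and (9) holds. If $p>p'$, then
$$\Big|\dot\Lambda-\sum_{p'<q\le p,\ q\text{ active}}A^qf(G_q)\Big|\le2.\tag{11}$$
By (6), $\dot\Lambda/f(\Lambda)\le2+16L^3A^p$, which proves (9).

Now suppose that $\Lambda\ge T$ at $\tau=0$. Then $p>p'$. The inactive gaps sum to at most $\log R+L^4$, so some gap between $\ell$ and $\ell'$ is active. At time $\tau$, let $G\ge L^3$ be the largest such gap. Then
$$|\Lambda|\le2L+L^7+L^4+LG\le2L^4G,$$
so $f(\Lambda)\le4L^8f(G)$ by (2). From (11) we get $\dot\Lambda\ge A^{p'+1}f(G)/2$. Therefore $\dot\Lambda/f(\Lambda)\ge A^{p'+1}/(8L^8)$, which proves (10). $\square$

**Proposition 2.** *The point $S(\tau)$ is $4$-safe whenever $4\eta\le\tau\le e^{-4L^4}/R$.*

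*Proof.* Conditions (a) and (b) follow from Lemmas 2 and 4. Fix a curved constraint, omit its index $i$, and write $p_j=p(\ell_j)$. At $\tau=0$ we have $U\ge k$. We show that $\Psi(\tau)\ge\tau$ in three cases.

**Case 1:** $|k(0)|\le e^T$. Since $f(2e^T)\le4e^TT^2$ and $T\le2L^7$,
$$\Psi(0)\ge\sigma(k(0)+\epsilon)-\sigma(k(0))\ge\frac{\epsilon}{4e^TT^2}\ge\frac{e^{-3L^4}}{R}.$$
By Lemma 3, $|\dot\Psi|\le Le^{L^2}e^{3L}\le e^{L^3}$. Thus $\Psi(\tau)\ge e^{-3L^4}/R-e^{L^3}\tau\ge\tau$.

In the remaining cases we use $g=\sigma(U)-\sigma(k)$, which satisfies $g\le\Psi$ and $g(0)\ge0$. By (10), $\log|k|=\Lambda(\ell_3,\ell_2)$ is increasing. Hence $\sigma(|k|)=1+\sigma(\Lambda(\ell_3,\ell_2))$ throughout.

**Case 2:** $k(0)<-e^T$. Here
$$g=1+\sigma(\Lambda(\ell_3,\ell_2))-\sigma(\Lambda(\ell_2,\ell_1)).$$
By (10) and (9), $\dot g\ge A^{p_2+2/3}-A^{p_2+1/3}\ge1$. Thus $g(\tau)\ge\tau$.

**Case 3:** $k(0)>e^T$. Let $W=\Lambda(\ell_1,\ell_3)=U-\log k$. Since $W(0)\ge k(0)/2\ge T$, inequality (10) gives
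$$\dot U\ge\dot W\ge A^{p_3+2/3}f(W).$$
At any time when $g\ge0$, we have $\log k\le k/2\le U/2$. Then $0<U\le2W$, so $f(U)\le4f(W)$. Applying (9) to $\Lambda(\ell_3,\ell_2)$, we get
$$\dot g\ge\tfrac14A^{p_3+2/3}-A^{p_3+1/3}\ge1$$
at every such time. Since $g$ is $C^1$ and $g(0)\ge0$, it follows that $g(\tau)\ge\tau$. $\square$

The margin $\eta$ depends on $R$ only through the factor $1/R$, and so does the rounding error (8). This is why one gap of polynomial length above $S_b$ suffices.

## 4 Certificates and Integer Linear Reformulations

In this section, we show that safe points can be written down and recognized efficiently, and we deduce the main results.

### 4.1 Shortening a Safe Point

We describe an ordered $S$ by its *code*, which consists of the entries $S_a,\dots,S_b$ and the levels $s_q$ with $q\le a$ or $q>b$. Let $\Xi$ be the polytope of codes with
$$1=S_a\le\dots\le S_b\le3^{L^7},\qquad 0\le s_q\le4L.$$
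On $\Xi$ we have $\eta\ge e^{-2L^7}$. Put $Z=2^{L^8}$ and $\delta=4L/Z$, so that $\delta\le e^{-4L^7}$ and $E(L)\ge e^Z$. We will use the implication
$$G\ge e^{Z/2},\quad G/2\le y\le2LG\quad\Longrightarrow\quad|\sigma(y)-\sigma(G)|\le\delta.\tag{12}$$
It holds because $\log y$ and $\log G$ differ by at most $L$ and both exceed $Z/4$, beyond which $\sigma'\le4/Z$. At a regular point, (12) applies to $y=|\Lambda+\alpha|$, $|\alpha|\le1$, whenever the largest gap $G$ in (5) is at least $e^{Z/2}$.

**Lemma 5.** *If $F(0)\ne\emptyset$, then some frame has a $3$-safe point whose code lies in $\Xi$ and has all entries in $Z^{-1}\mathbb Z$. This point has a compatible $z\in\mathbb Z^t$ of polynomial length.*

*Proof.* Start with the $4$-safe point $S(4\eta)$ of Proposition 2.

We first remove the long unused ranges of levels. Let $\pi$ be the odd continuous function whose slope on $[0,\infty)$ is $1$ on
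$$[0,L+2]\cup\bigcup_q[s_q-1,s_q+2]$$
and $0$ elsewhere. Replace every $s_q$ by $\pi(s_q)\le4L$. Only levels above $L$ change, and they remain above $L$. Hence $S_a,\dots,S_b$ and condition (a) are preserved. By (4), each mantissa changes by at most $e^{L-E(L)}$.

Let $Y$ be one of the numbers $\sigma(U_i+\epsilon)$ or $\sigma(k_i)$, and let $Y'$ be its new value. We claim that $|Y'-\pi(Y)|\le2\delta$, and that $\pi$ has slope $1$ within distance $1/2$ of $Y$. This is clear if $Y=\sigma(k_i)$ and $k_i=0$. Otherwise, let $h$ be the largest level of a gap between the two forms defining $Y$, with $h=0$ if there is none.

- If $h\le L$, these gaps do not change. Thus $|Y'-Y|\le\delta$, and $|Y|\le L+1+\delta$ by (12) and monotonicity.
- If $h>L$, $Y=\sigma(k_i)$ and $p(\ell_{i3})<p(\ell_{i2})$, then $|Y|,|Y'|\le\delta$.
- In all other cases, (12) shows that $Y$ and $Y'$ are within $\delta$ of $\pm(h+\kappa)$ and $\pm(\pi(h)+\kappa)$, with the same sign. Here $\kappa=0$ for $U_i$ and $\kappa=1$ for $k_i$. Moreover, $\pi(h+\kappa)=\pi(h)+\kappa$.

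This proves the claim. Each new margin is therefore at least $\min\{\Psi_i,1/2\}-4\delta$, and the new point is $3.5$-safe.

Next, round every entry of its code down to a multiple of $1/Z$. This preserves the order and the integer entries. It changes each level by at most $1/Z$ and increases $\eta$ by a factor of at most $1+1/Z$. Condition (a) holds with $\theta=3$ because
$$\sigma(L^6+3.5)-\sigma(L^6+3)>1/Z.$$
By Lemma 3, the rounded point is $3$-safe.

The vector $(x_1^*,\dots,x_t^*)$ is still compatible. Reduce modulo $\Delta$ its values $\beta_q$ with $q>b$ and $\beta_q\in\mathcal I$. By Cramer's rule, this gives a compatible integer vector of polynomial length. $\square$

### 4.2 Testing Safety

**Lemma 6.** *For any given frame, the following hold.*

*(i) There is a polynomial-time test on rational codes in $\Xi$ that accepts every $3$-safe point and accepts only $2$-safe points.*

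*(ii) For fixed $n$, one can construct in polynomial time a semialgebraic set $\mathcal Y\subseteq\Xi$ that contains all $3$-safe codes in $\Xi$ and only $2$-safe codes. It is given by a quantifier-free formula whose polynomials have polynomially bounded degree.*

*Proof.* We use four *basic functions*. The first is $\bar E(y)=\min\{E(\max\{y,0\}),Z\}$. The others are $\exp$ on $(-\infty,0]$, $\log$ on $[Z^{-2},Z^2]$ and $\sigma$ on $[-Z^2,Z^2]$, extended continuously by constants. All four are $Z^2$-Lipschitz. They can be evaluated to polynomially many digits in polynomial time: $\sigma$ needs at most $L$ logarithms on its range, and $\bar E$ is obtained from $\sigma$ by bisection.

For $a<q\le b$, compute $s_q=\sigma(\log S_q-\log S_{q-1})$. For every $q$, put
$$\bar G_q=\bar E(s_q)=\min\{G_q,Z\},\qquad \gamma_q=\bar E(s_q-1)=\min\{\log\max\{1,G_q\},Z\}.$$
Using $\bar G_q$ in place of $G_q$ in (4) causes an error of at most $e^{L-Z}$. This suffices to test (a) and (b). In testing (c), we may therefore assume regularity and the sign conditions.

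Consider $\Lambda+\alpha$, with $\Lambda$ as in (5) and $\alpha\in\{0,\epsilon\}$. Let $J$ index the gaps between the two forms, and let $G$ be the largest of them, with $G=0$ if $J=\emptyset$.

- If $G\le Z$, evaluate (5) directly from the $\bar G_q$ and apply $\sigma$.
- If $Z/2\le G\le e^Z$, then $|\Lambda+\alpha|$ differs from $\sum_{q\in J}e^{\gamma_q}$ by at most $4L$. With $\gamma=\max_{q\in J}\gamma_q$, we obtain
$$|\sigma(\Lambda+\alpha)|=1+\sigma\Big(\gamma+\log\sum_{q\in J}e^{\gamma_q-\gamma}\Big)+O(\delta).$$
- If $G\ge e^{Z/2}$, then $|\sigma(\Lambda+\alpha)|=\max_{q\in J}s_q+O(\delta)$ by (12).

In the last two ranges, the sign of $\Lambda+\alpha$ is that of $p-p'$. The ranges overlap, so approximate values of $\bar G_q$ and $\gamma_q$ suffice to select a valid formula. For $\sigma(k_i)$, use
$$\sigma(e^\Lambda)=e^{\min\{\Lambda,0\}}+\max\{\sigma(\Lambda),0\}.$$
In the last two ranges, the first term is either $1$ or at most $\delta$.

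Each required quantity is thus given, up to $O(\delta)$, by an expression of bounded depth in basic functions, rational linear combinations, maxima and minima. It suffices to evaluate the basic functions within $Z^{-C}$ for an absolute constant $C$. We compare the results with rational approximations of the thresholds for $\theta=5/2$, writing (c) as $R\Psi_i\ge\theta e^{-L^5}$. This proves (i).

For (ii), we approximate $\exp$, $\log$ and $\sigma$ by piecewise polynomials with $O(\log Z)$ pieces and degree $O(\log Z)$. For $\exp$ and $\log$, Taylor expansions give any accuracy $Z^{-O(1)}$.

For $\sigma$, let $y\in[E(j),E(j+1)]$ with $j\ge1$. On this interval, $\sigma$ equals $j$ plus the $j$-fold logarithm. This branch is analytic on the complex disc of radius $y/2$ about $y$, and differs there from $\sigma(y)$ by at most $2$. Indeed, each logarithm before the last maps the current disc into a disc of radius $\log2$. The centers of these discs are at least $e$, except for the final one, which is at least $1$. So Taylor expansions converge geometrically on intervals of relative length $1/4$. Their coefficients and the break points can be approximated by rationals in polynomial time. An approximate graph of $\bar E$ is obtained by inverting that of $\sigma$.

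Now introduce an existentially quantified variable for each intermediate value, and constrain it by the corresponding approximate graph. Each single condition in Definition 2 needs a number of variables that depends only on $n$. Eliminate these variables separately for each condition, which takes polynomial time in fixed dimension [1]. The conjunction of the results defines $\mathcal Y$. $\square$

### 4.3 Main Results

**Theorem 1.** *There is a polynomial-time verifier for rational MIECPs with the following properties. If $F(0)\ne\emptyset$, it accepts some certificate of polynomial length. If it accepts any certificate, then $F(\epsilon)\neq\emptyset$. Hence approximate feasibility is NP-complete as a promise problem.*

*Proof.* The certificate consists of a frame, a rational code in $\Xi$ and a vector $z\in\mathbb Z^t$. The verifier checks the frame and compatibility by exact linear algebra, and runs the test of Lemma 6(i). Completeness follows from Lemma 5, and soundness from Proposition 1. Integer linear feasibility is a special case, which gives NP-hardness. $\square$

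**Corollary 1.** *Let $J\subseteq[t]$ be a possibly empty set of integer variables that have explicit lower and upper bounds among the constraints. In polynomial time, one can construct a linear system in bounded integer variables whose solution set $Q$ satisfies*
$$\operatorname{Proj}_JF(0)\subseteq\operatorname{Proj}_JQ\subseteq\operatorname{Proj}_JF(\epsilon).$$
*If a rational $V\ge|v(0)|$ is also part of the input, one can construct in polynomial time an integer linear program whose optimal value lies in $[v(\epsilon),v(0)+\epsilon]$.*

*Proof.* Apply the verifier to the instance with the extra equations $x_J=\bar x$. As in the Cook–Levin theorem, its computation is a polynomial-size Boolean circuit whose inputs are the bits of $\bar x$ and of the certificate. Express the gates by linear inequalities in binary variables, require acceptance, and link $x_J$ linearly to the bits of $\bar x$. This gives $Q$.

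For the second claim, add an integer variable $y$ with $c^\top x\le\epsilon y$ and $|\epsilon y|\le V+1$. Apply the first claim to $y$ and minimize $\epsilon y$. Every feasible value is at least $v(\epsilon)$. The smallest multiple of $\epsilon$ strictly above $v(0)$ is feasible. $\square$

For the next result we use the theorem of Khachiyan and Porkolab [13]. Suppose that a convex set is defined by a first-order formula over the reals with a fixed total number of variables. Then one can decide whether it contains an integer point in time polynomial in the length of the formula and the degrees of its polynomials.

**Theorem 2.** *For every fixed $n$, approximate feasibility of rational MIECPs with $n$ variables is solvable in polynomial time.*

*Proof.* For fixed $n$ there are polynomially many frames. For each, construct $\mathcal Y$ by Lemma 6(ii). Project it onto the coordinates $S_q$ with $q\le b$ and $\beta_q\in\mathcal I$, and let $\mathcal H$ be the convex hull of this projection.

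Let $\mathcal C$ be the set of $z\in\mathbb R^t$ such that the dropped forms of $B_2$ vanish at $(1,z)$ and the corresponding vector of values $\beta_q(1,z)$ lies in $\mathcal H$. This set is convex. By Carathéodory's theorem, it has a description with a bounded number of variables. So we can decide in polynomial time whether $\mathcal C\cap\mathbb Z^t\neq\emptyset$.

If $F(0)\ne\emptyset$, Lemma 5 gives such an integer point for some frame. Conversely, such a point is compatible with a convex combination of $2$-safe points, so $F(\epsilon)\ne\emptyset$ by Proposition 1. $\square$

## 5 Extension to Semidefinite Constraints

In this section, we add a symmetric $r\times r$ matrix $X(x)$ of affine functions with rational coefficients, scaled to be integers. Several matrices can be merged into one block-diagonal matrix. Let
$$F^+(\alpha)=\{x\in F(\alpha):X(x)+\alpha\operatorname{Diag}(X(x))\succeq0\}.$$
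This tolerance is invariant under diagonal scaling, so a large entry cannot hide an error among small ones.

**Theorem 3.** *Theorem 1 and Corollary 1 hold with $F^+$ in place of $F$, where $r$ is part of the input.*

*Proof.* Put $\zeta=\epsilon/(40r)$. Add the entries of $X$ to $\Phi$, define the margins with $\epsilon/2$, and take $L\ge r^2$ with $e^{-L}\le\zeta$. Let $x^*\in F^+(0)$ and consider the path $S(\tau)$ of Section 3.2.

A row with $X_{ii}(x^*)=0$ vanishes at $x^*$, so it consists of null forms. The certificate lists these rows and imposes their vanishing as linear equations. We discard them from now on, and put $\rho_{ij}=X_{ij}/\sqrt{X_{ii}X_{jj}}$.

**Step 1: stretching makes $\rho$ almost block diagonal.** For each pair of distinct indices with $X_{ij}$ nonnull, name the indices so that $X_{ii}(x^*)\le X_{jj}(x^*)$. Put
$$\Lambda^+=\Lambda(X_{jj},X_{ij}),\qquad\Lambda^-=\Lambda(X_{ij},X_{ii}).$$
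Then $2\log|\rho_{ij}|=\Lambda^--\Lambda^+$, and $\Lambda^+\ge|\Lambda^-|$ at $\tau=0$.

Consider the $L+1$ disjoint intervals $(\Theta,\Theta e^{3L^3}]$ with $\Theta=Re^{4L^4+3hL^3}$ and $h=0,\dots,L$. One of them contains no initial value of any $\Lambda^+$ or $|\Lambda(X_{ii},X_{jj})|$. Fix this $\Theta$. Write $i\sim j$ if $|\Lambda(X_{ii},X_{jj})|\le\Theta$ at $\tau=0$. By the choice of $\Theta$, this is an equivalence relation.

Stop at $\tau_1=e^{-L^3}/\Theta$, which lies in the range of Proposition 2. Applying (9) in both orders gives $|\dot\Lambda|\le A^{N+1}f(\Lambda)$. Also $f(2\Theta)\le4\Theta\log^2\Theta$ and $\log\Theta\le2L^7$. Hence any $\Lambda$ with $|\Lambda(0)|\le\Theta$ changes by at most $e^{-L^2}$ up to time $\tau_1$. There are two cases for a pair.

- If $\Lambda^+(0)\le\Theta$, then $i\sim j$, and $\rho_{ij}$ changes by $O(e^{-L^2})$.
- If $\Lambda^+(0)>\Theta e^{3L^3}$, then (10) and (9) give $\sigma(\Lambda^+)-\sigma(\Lambda^-)\ge\tau_1$ at time $\tau_1$. Since $\sigma'\le2/\Lambda^+$ on $[\Lambda^+/2,\Lambda^+]$, we get
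$$\Lambda^+-\Lambda^-\ge\tau_1\Lambda^+/2\ge e^{2L^3}/2.$$
So $|\rho_{ij}(\tau_1)|\le e^{-L^2}$. If in addition $i\sim j$, then $\Lambda^+-\Lambda^-\ge\Theta$ at $\tau=0$, so $|\rho_{ij}(0)|\le e^{-L^2}$ as well.

Thus $\rho(\tau_1)$ is entrywise within $O(e^{-L^2})$ of the block-diagonal part of $\rho(0)$ defined by $\sim$. That part is positive semidefinite.

By (8) and regularity, the rounding in Proposition 1 changes every form by a relative amount of at most $e^{-L^2}$. We obtain $x'\in F(\epsilon/2)$ with the same property of $\rho$, and with $|\log(X_{ii}/X_{jj})|\le\Theta+1$ for $i\sim j$.

**Step 2: replacing the matrix constraint by exponential cones.** For each class, choose one of its diagonal entries of $X(x')$, and call it $\omega_i$ for every index $i$ in the class. Put
$$\nu_i=\lfloor\tfrac12\log(X_{ii}(x')/\omega_i)\rfloor,\qquad g_i=e^{\nu_i}\sqrt{\omega_i}.$$
The integers $\nu_i$ have polynomial length.

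The matrix $(X_{ij}(x')/(g_ig_j))$ has diagonal in $[1,e^2)$. It is entrywise within $O(e^{-L^2})$ of a block-diagonal positive semidefinite matrix with the same diagonal. Round the entries of the latter within $\zeta/(4r)$, keeping symmetry and the zero blocks, and add $(\zeta/4)I$. We obtain a rational block-diagonal $P\succeq0$ of polynomial length with $1\le P_{ii}\le9$ and
$$|X_{ij}(x')-P_{ij}g_ig_j|\le\zeta g_ig_j.$$

The certificate contains the partition, $\nu$ and $P$, and the verifier checks that $P$ is block diagonal, $P\succeq0$ and $1\le P_{ii}\le9$. Now treat the $\omega_i\ge0$ as variables, equal within each class, and consider the system
$$x\in F(\epsilon/2),\qquad |X_{ij}(x)-P_{ij}u_{ij}|\le\zeta u_{ij}\quad\forall i,j,$$
$$u_{ij}=e^{\nu_i+\nu_j}\omega_i\quad(i\sim j),\qquad 0\le u_{ij}\le\sqrt{u_{ii}u_{jj}}\quad(i\not\sim j).$$
An equation $u=e^\nu\omega$ is expressed by $(u,\omega,\nu\omega),(\omega,u,-\nu u)\in K(0)$. With (1) and the second example of Section 1.1, the system is a rational MIECP of polynomial size. It is feasible at $x'$ with $u_{ij}=g_ig_j$. The last part of the certificate is the one from Theorem 1 for this MIECP, with accuracy $\zeta$.

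For soundness, take any solution of the $\zeta$-relaxed system, and put $g_i=e^{\nu_i}\sqrt{\omega_i}$. Then $x\in F(\epsilon)$. We have $e^{-\zeta}g_ig_j\le u_{ij}\le e^\zeta g_ig_j$ for $i\sim j$, and $0\le u_{ij}\le e^{2\zeta}g_ig_j$ otherwise. Therefore
$$|X_{ij}-P_{ij}g_ig_j|\le20\zeta g_ig_j,\qquad X_{ii}\ge g_i^2/2.$$
It follows that
$$X+\epsilon\operatorname{Diag}(X)\succeq(\epsilon/2-20r\zeta)\operatorname{diag}(g_1^2,\dots,g_r^2)=0.$$
So $x\in F^+(\epsilon)$. The proof of Corollary 1 applies unchanged. $\square$

## 6 Certificates of Infeasibility for Continuous Programs

In this section we take $t=0$ and apply Theorem 1 to dual systems. The standard formula for the dual exponential cone gives
$$y\in K(\alpha)^*\iff(y_1,-y_3,y_3-y_2)\in K(-\alpha).\tag{13}$$

**Theorem 4.** *For rational instances with $t=0$, there is a polynomial-time verifier with the following properties. If $F(\epsilon)=\emptyset$, it accepts some certificate of polynomial length. If it accepts any certificate, then $F(0)=\emptyset$.*

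*Proof.* Write $\ell_i=(\ell_{i1},\ell_{i2},\ell_{i3})$. For $I\subseteq[m]$, let
$$P_I=\{x:\ell_{i1}(x)\ge0,\ \ell_{i2}(x)=0,\ \ell_{i3}(x)\le0,\ \forall i\in I\}.$$
Starting from $I=\emptyset$, the certificate enlarges $I$ while proving that $F(0)\subseteq P_I$. It ends when $P_I=\emptyset$, which the verifier checks by linear programming.

Suppose that $F(\epsilon)=\emptyset$ and $P_I\ne\emptyset$. Then $I\ne[m]$, and the image of $P_I$ under $(\ell_i)_{i\notin I}$ is disjoint from the product of the cones $K(\epsilon)$. By separation, there are $y_i\in K(\epsilon)^*$ for $i\notin I$, not all zero, such that
$$\sum_{i\notin I}y_i^\top\ell_i(x)\le0\qquad\forall x\in P_I.\tag{14}$$

By Farkas' lemma, (14) is a linear system in $y$ and additional multipliers. After scaling, one entry of some $y_h$ is at least $1$ or at most $-1$. The certificate names this entry and its sign. By (13) and (1), these conditions form a feasible rational exponential conic program. Theorem 1 with accuracy $\epsilon/2$ certifies that (14) has a solution with all $y_i\in K(\epsilon/2)^*$ and $y_h\ne0$.

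Given such a solution, let $x\in F(0)\subseteq P_I$. All terms of (14) are nonnegative, so they all vanish. If $\ell_{h2}(x)>0$, then $\ell_h(x)$ is an interior point of $K(\epsilon/2)$. This would give $y_h^\top\ell_h(x)>0$, a contradiction. Hence $F(0)\subseteq P_{I\cup\{h\}}$. At most $m$ such steps are needed. $\square$

Theorem 2 fixes the continuous dimension as well as the integer dimension. The next proposition, which adapts the idea of [16], shows that lifting this restriction would solve mean payoff games in polynomial time.

In such a game, a directed graph without sinks has integer edge weights $w_e$, and each vertex belongs to Max or to Min. Max wins from $v_0$ if she can fix one outgoing edge at each of her vertices so that every cycle reachable from $v_0$ has nonnegative weight.

**Proposition 3.** *Deciding whether Max wins reduces in polynomial time to approximate feasibility with $t=0$ and $\epsilon=1$.*

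*Proof.* Let $h$ be the number of edges and $C=h^2+1$. Use variables $x_v\ge0$ with $x_{v_0}\ge1$. For each edge $e=(v,v')$, impose $(x_{v'},y_e,-Cw_ey_e)\in K(0)$, that is, $0\le y_e\le\exp(Cw_e)x_{v'}$. At a vertex $v$ of Max, require $x_v\le\sum_ey_e$ over the outgoing edges. At a vertex of Min, require $x_v\le y_e$ for each outgoing edge.

Suppose that Max has a winning strategy. For each reachable $v$, let $u_v$ be the least weight of a possibly empty path from $v$ that follows the strategy. Put $x_v=\exp(C(u_v-u_{v_0}))$ for these vertices and $x_v=0$ for the others. With $y_e=\exp(Cw_e)x_{v'}$, this is a point of $F(0)$.

Conversely, take a point of $F(1)$, and let Max choose an edge with largest $y_e$. Along every remaining edge, $x_v\le h\exp(Cw_e+1)x_{v'}$. So $x$ is positive at all reachable vertices. A reachable simple cycle of weight $w$ satisfies
$$0\le Cw+h(1+\log h)\le Cw+h^2.$$
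Since $w$ is an integer, $w\ge0$. $\square$

## 7 Conclusion

For rational MIECPs, the range parameter $M$ can be removed at polynomial cost once each exponential inequality is allowed a relative error $\epsilon$. Approximate feasibility is then in NP, reduces to integer linear programming, and is solvable in polynomial time in fixed dimension, even when all solutions are towers of exponentials. The certificates prove that a solution exists without listing its digits, and they do not decide exact feasibility. Our integer linear program encodes a verifier and is not intended for computation. A direct formulation based on the stretched coordinates, with a useful linear relaxation, is a natural next goal.
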